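# Linked Trust: A Dominant Incentive Mechanism for the Weakest Possible Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Bayesian Trust mechanism makes truthful reporting dominant by passing trust from an oracle to a crowd. Its definition of an oracle only excludes identical rows in the oracle's error matrix, but its equations need that matrix to be invertible. We ask how weak the oracle can be. We show that strict incentives for truthfulness, in dominant strategies, are achievable exactly when the requester's knowledge of the oracle and the prior rules out every relabeling of the answers. A yes/no oracle can therefore serve any number of possible answers. No oracle is needed if the answers have distinct known frequencies. The guarantee is exact with two tasks per worker and three answers per task. Neither number can be reduced unless the oracle has full rank.

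## 1 Introduction

A requester who pays workers by comparing their answers cannot easily tell an honest crowd from one that consistently renames the answers. Gold tasks remove this ambiguity. The Deep Bayesian Trust mechanism of Goel and Faltings (2019) uses them sparingly. It evaluates a few workers against an oracle, then evaluates further workers against those workers, and so on. Each step solves a linear system involving the known prior and the previous agent's trustworthiness matrix.

Goel and Faltings allow the oracle to be any agent whose matrix is known and does not have identical rows. With two possible answers, such a matrix is invertible. With three, it need not be. Consider tasks with the answers *low*, *medium* and *high*, and a test that says "yes" with probability $0$, $1/2$ and $1$ respectively. The test meets the definition, but the first linear system is underdetermined and the chain cannot start. More samples do not help. It is natural to ask whether a different mechanism could use this oracle, and what the weakest usable oracle is.

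In this paper, we answer these questions with the ***Linked Trust* Mechanism**, which passes trust from task to task. A small group of peers produces a signal whose mean is zero unless two given tasks have the same correct answer. Chaining such links lets a weak oracle examine the same correct answer several times. Placing two links in parallel measures how rare that answer is, without any oracle. The abilities and strategies of the peers affect only a nonnegative common factor.

Our main contributions are the following:

- We characterize when dominant incentives are possible. For a known prior and oracle, any two answers must differ in their prior probability or in the oracle's response to them.
- Under this condition, we give an exactly dominant mechanism with two tasks per worker and three answers per task, for every size of the answer space. Permutation strategies are strictly penalized.
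- We extend the characterization to an imprecisely known prior and oracle, for workers with any fixed margin of proficiency. For example, it suffices to know the ranking of the answer frequencies and a lower bound on the frequencies and their gaps.
- We show that two tasks per worker and three answers per task are both necessary for every oracle of deficient rank.

All proofs are in the supplementary material at the end of the paper.

## 2 Related Work

Earlier mechanisms fall into three groups. The first relies on a trusted source. It includes spot checking (Gao, Wright, and Leyton-Brown 2016), hierarchical supervision (de Alfaro et al. 2016) and Deep Bayesian Trust. The guarantees of the last hold in the limit of infinitely many shared tasks. A noisy source with a known invertible matrix can be debiased (Natarajan et al. 2013; Liu and Chen 2018). Our interest is in sources that cannot be inverted.

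The second group uses only peers. Correlated Agreement (Shnayder et al. 2016) needs few tasks when the signs of the correlations are known, and makes truthfulness an equilibrium. Kong and Schoenebeck (2019) obtain dominance with infinitely many tasks. For $K$ possible answers, the determinant mechanism of Kong (2020) obtains exact dominance with $2K$ tasks per worker. This number is optimal in the two-agent detail-free setting (Kong 2026; see Aznag et al. 2026 for binary answers). These mechanisms need no ground truth model, so their setting is more general than ours. However, they cannot penalize a relabeling of the answers.

The third group uses knowledge of the prior. The closest work is the truth serum of Liu and Chen (2018), which treats binary answers and only needs to know which answer is more frequent. It also uses three answers per task and few tasks per worker. It estimates the crowd's error rates, so its guarantee requires enough workers and tasks for those estimates to be accurate. The idea of breaking symmetry with the prior comes from that work. Our guarantee covers every $K$ and every oracle, and is exact at a crowd size that does not depend on the peers' matrices.

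Several other known ideas inform our construction. Three conditionally independent views identify a nondegenerate latent class model up to relabeling (Kruskal 1977; Allman, Matias, and Rhodes 2009). Identification alone does not give exact incentives from finitely many answers. We take from Kong (2020) the use of squared determinants to cancel unknown signs. Our weights are mixed discriminants (Bapat 1989), and our links resemble the contractors of Lovász and Szegedy (2009).

## 3 Model

We use the model of Goel and Faltings, which builds on Dawid and Skene (1979). The answer space is $[K]=\{0,\dots,K-1\}$, with $K\ge2$. The ground truths $G_q$ of the tasks $q$ are drawn independently from a fully mixed prior $P$.

There are $n$ workers. Worker $i$ has a stochastic **proficiency matrix** $A_i$, where $A_i[g,x]$ is the probability of observing $x$ when the truth is $g$. Her **uniform strategy** is a stochastic matrix $S_i$, applied independently to each observation. It is *truthful* if $S_i=I$. It is *heuristic* if all its rows are equal, which covers reporting without effort. Her **trustworthiness matrix** is $T_i=A_iS_i$.

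All answers are independent given the ground truths, and no agent answers the same task twice.

**Definition 1 (Proficient and Informative Workers).** The *margin* of $A$ is $\min_{g\ne h}(A[g,g]-A[h,g])$. A worker is *proficient* if her margin is positive. She is *informative* if her trustworthiness matrix is invertible.

These are the proficiency condition and the informativeness criterion of Goel and Faltings.

**Definition 2 (Oracle and Environment).** An *oracle* is a non-strategic agent with answer space $[L]$ and a $K\times L$ stochastic matrix $T_o$. An *environment* is a pair $\theta=(P,T_o)$. The requester knows a set $\Theta$ of environments that contains the true one.

The case $L=1$ means that there is no oracle. In Deep Bayesian Trust, $\Theta$ is a singleton.

**Definition 3 ($(m,r)$-Mechanism).** An $(m,r)$-mechanism collects a bounded number of answers and pays bounded rewards. It takes at most $m$ answers from each worker and at most $r$ answers on each task, counting the oracle's. It may be randomized and adaptive.

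We write $U_i(T_i;T_{-i},\theta)$ for the expected reward of worker $i$.

**Definition 4 (Dominant Uniform Strategy Incentive Compatibility).** A mechanism is *DUSIC* if
$$U_i(A;T_{-i},\theta)\ \ge\ U_i(AS;T_{-i},\theta)$$
for every $\theta\in\Theta$, worker $i$, proficient $A$, strategy $S\neq I$ and profile $T_{-i}$, with strict inequality whenever the other workers are informative. It is *$\eta$-DUSIC* if this holds for all $A$ of margin at least $\eta$.

The strict inequality applies to permutation strategies too. Goel and Faltings also require strictness when all other workers are heuristic. Theorem 3 shows that no oracle of deficient rank permits this.

## 4 Linking Tasks Transitively

We first describe the building block of the mechanism. A task is *fresh* if it has not been used before.

A *team* consists of $K$ workers $j_0,\dots,j_{K-1}$. To compare two disjoint lists of $K$ tasks, we draw independent uniform permutations $\sigma,\tau$ of $[K]$. Worker $j_s$ receives task $\sigma(s)$ of the first list and task $\tau(s)$ of the second. The team's signal is $\operatorname{sgn}\sigma\cdot\operatorname{sgn}\tau$ if every member gives the same answer to her own two tasks. Otherwise it is $0$.

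**Definition 5 (Link).** A *link* between tasks $a$ and $b$ uses two disjoint teams and fresh tasks $l_1,\dots,l_{K-1},c_0,\dots,c_{K-1}$. The first team compares $(a,l_1,\dots,l_{K-1})$ with $(c_0,\dots,c_{K-1})$. The second compares $(b,l_1,\dots,l_{K-1})$ with $(c_0,\dots,c_{K-1})$. The link's signal $Z$ is the product of the two team signals.

Every worker in a link answers two tasks. Each internal task receives two answers, and each end receives one.

**Lemma 1.** *There is a weight $w\in[0,1]$, depending only on $P$ and the matrices of the link's workers, such that*
$$\mathbb E[Z\mid G_a=g,\ G_b=h]=w\,\frac{\mathbf 1\{g=h\}}{P(g)}.\tag{1}$$
*If these workers are informative, then $w>0$. The formula also holds when $a$ and $b$ are the same task.*

Thus the peers can weaken a link, but they cannot change its sign or make it favor a particular answer.

We now combine links. Define the *features* of an answer $g$ by
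$$\varphi_*(g)=1/P(g),\qquad \varphi_\ell(g)=T_o[g,\ell]\quad(\ell\in[L]).$$

**Definition 6 (Program and Chain).** A *program* $u$ of length $d$ specifies, for each stage $t=1,\dots,d$, a mode (*join* or *cut*) and a feature index $s_t\in\{*\}\cup[L]$. Its *chain* starts at a task $q_0$. Stage $t$ takes fresh tasks $p_t,q_t$ and runs three links:

1. The first links $q_{t-1}$ to $p_t$ in join mode. In cut mode, it links another fresh task to $p_t$.
2. The second links $p_t$ to $q_t$.
3. If $s_t=*$, the third also links $p_t$ to $q_t$. Otherwise it links two further fresh tasks, and the oracle answers $p_t$.

Different links use different workers. The stage signal $V_t$ is the product of the three link signals. If the oracle was asked and did not answer $s_t$, we set $V_t=0$ instead.

A chain uses $6Kd$ workers and at most $d$ oracle answers. It puts at most three answers on any task, and at most one on $q_0$.

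Split the stages just before every cut. This gives an initial block $B_0$, possibly empty, and blocks $B_1,\dots,B_k$ that each begin with a cut. Let
$$\psi_u(\theta,g)=\prod_{t\in B_0}\varphi_{s_t}(g)\cdot\prod_{j=1}^k\Big(\sum_hP(h)\prod_{t\in B_j}\varphi_{s_t}(h)\Big).$$

**Lemma 2.** *Let $W$ be the product of the weights of the $3d$ links. For every program $u$,*
$$\mathbb E[V_1\cdots V_d\mid G_{q_0}=g]=W\,\psi_u(\theta,g).$$

The factor $W$ is unknown, but it is the same for all programs of length $d$. We can therefore take linear combinations of programs without estimating it.

## 5 The Linked Trust Mechanism

The mechanism has a scaling constant $\beta>0$, a set $\mathcal U$ of programs of length $d$, and a coefficient $\lambda_y(u)$ for each answer $y$ and program $u\in\mathcal U$. It needs $n\ge 6Kd+1$ workers.

> **Mechanism 1: The Linked Trust Mechanism**
>
> 1. Choose a *target* worker uniformly at random. Fill the $6Kd$ link positions with distinct other workers, uniformly at random.
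> 2. Independently draw $u$ uniformly from $\mathcal U$. Build its chain from a fresh task $q_0$.
> 3. Assign $q_0$ to the target. Add fresh tasks so that every worker has two, and present them in random order. Do not reveal the roles.
> 4. Collect the answers. If the target answers $y$ on $q_0$, pay her $\beta\, n\,|\mathcal U|\,\lambda_y(u)\,V_1\cdots V_d$. Pay the others $0$.

A flat fee can make all payments nonnegative without changing the incentives. The coefficients are chosen so that, exactly or approximately,
$$\sum_{u\in\mathcal U}\lambda_y(u)\,\psi_u(\theta,g)=\frac{\mathbf 1\{g=y\}}{P(g)}-1\qquad\text{for all }\theta\in\Theta\text{ and }g,y\in[K].\tag{2}$$

### Asymmetry Criterion

Whether such coefficients exist depends on one property of $\Theta$. For a permutation $\pi$ of $[K]$, let $\theta^\pi$ be the environment with prior $P(\pi(g))$ and oracle rows $T_o[\pi(g),\cdot]$.

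**Definition 7 (Asymmetric Knowledge).** $\Theta$ is *asymmetric* if there is no $\theta\in\Theta$ and $\pi\neq\mathrm{id}$ with $\theta^\pi\in\Theta$.

A singleton is asymmetric exactly when the $K$ *signatures* $(P(g),T_o[g,\cdot])$ are pairwise distinct. This holds if the oracle's rows are pairwise distinct. It also holds, with no oracle, if the prior probabilities are pairwise distinct.

Larger sets can be asymmetric too. For $\delta>0$, the following sets are compact and asymmetric:

- There is no oracle, and the requester knows only that $P(0)\ge\delta$ and $P(g+1)\ge P(g)+\delta$ for each $g<K-1$.
- The prior is only known to have entries at least $\delta$. The oracle answers yes or no, and its unknown probability of "yes" rises by at least $\delta$ from each answer to the next.

## 6 Analysis

We begin with a known prior and oracle.

**Theorem 1.** *Let $\Theta=\{\theta\}$ have pairwise distinct signatures, and let $n\ge6K(K-1)+1$. There are coefficients for which Linked Trust is a $(2,3)$-mechanism, uses at most $K-1$ oracle answers, and pays*
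$$U_i=\beta\,\overline W_i\,\Big(\sum_gT_i[g,g]-1\Big).$$
*Here $\overline W_i\ge0$ does not depend on $T_i$. It is positive whenever at least $6K(K-1)$ other workers are informative. The mechanism is DUSIC, and heuristic strategies earn zero in expectation.*

Up to the factor $\overline W_i$, this is the reward that Deep Bayesian Trust attains with an invertible oracle and infinitely many shared tasks.

For $K\ge4$, a proficient truthful worker need not be informative. An example is the circulant matrix with first row $(\frac12,\frac14,0,\frac14)$. Such workers can still serve as peers if tasks receive more answers.

**Corollary 1.** *Fill each link position with a committee of $K-1$ workers. The resulting $(2,3K-3)$-mechanism satisfies the reward formula of Theorem 1. Its weight is positive whenever at least $6K(K-1)^2$ other workers have matrices with pairwise distinct rows. Every proficient truthful worker has such a matrix.*

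The next theorem drops the assumption that the environment is known.

**Theorem 2.** *Let $\Theta$ be compact and let $0<\eta\le1$. The following are equivalent:*

*(i) $\Theta$ is asymmetric.*

*(ii) For some $n,m,r$, there is an $\eta$-DUSIC $(m,r)$-mechanism.*

*(iii) For all sufficiently large $n$, Linked Trust with suitable coefficients is an $\eta$-DUSIC $(2,3)$-mechanism in which heuristic strategies earn zero in expectation.*

Here equation (2) holds only approximately, but dominance is exact. The approximation error is multiplied by the same factor $\overline W_i$ as the incentive, so weak peers cannot make the error prevail.

We next show that the numbers two and three are optimal.

**Theorem 3.** *Suppose $\Theta$ contains an environment with $\operatorname{rank}T_o<K$. There are a proficient matrix $A$ and a strategy $S$ that swaps two answers, both depending only on this environment, such that for every $n$:*

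*(i) In this environment, every mechanism gives $A$ and $AS$ the same expected reward when all other workers are heuristic.*

*(ii) No mechanism with $m=1$ is DUSIC, however large $r$ is.*

*(iii) No mechanism with $r=2$ is DUSIC, however large $m$ is.*

*Parts (ii) and (iii) also exclude $\eta$-DUSIC mechanisms when $\eta$ is at most the margin of $A$.*

Together, these results settle the case of a known environment.

**Corollary 2.** *Let $\Theta=\{\theta\}$, $m\ge1$ and $r\ge2$. For large enough crowds, DUSIC $(m,r)$-mechanisms exist as follows.*

| Environment | A DUSIC mechanism exists |
|---|---|
| $T_o$ has rank $K$ | always |
| $T_o$ has lower rank and the signatures are distinct | if and only if $m\ge2$ and $r\ge3$ |
| Two signatures coincide | never |

**Limitation.** These results concern what is possible, and the incentives can be very small. Even with perfect peers, a link has weight $(\prod_gP(g))^2/K$, and a chain multiplies $3d$ weights. Covering an effort cost $C^E$ in Theorem 1 requires $\beta\,\overline W_i(\operatorname{tr}A_i-1)>C^E$, which depends on the peers. We do not claim that the crowd size in Theorem 1 is optimal, and Theorem 2 gives no explicit crowd size. Like Deep Bayesian Trust, the mechanism relies on conditional independence and on peers using uniform strategies.

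### 6.1 Fairness of Rewards

Goel and Faltings call a mechanism fair if the expected reward is proportional to accuracy and independent of the peers. Theorem 3(i) rules out exact fairness over all profiles when the oracle has deficient rank. Their limiting guarantee can nevertheless be recovered.

**Theorem 4.** *Under the assumptions of Theorem 1, for every $k\ge1$ there is a DUSIC $(2k,3)$-mechanism using at most $K-1$ oracle answers, with*
$$U_i=\beta\,\mathbb E\big[1-(1-W)^k\ \big|\ i\text{ is the target}\big]\,(\operatorname{tr}T_i-1).$$
*For any fixed profile of informative peers, $U_i$ converges geometrically in $k$ to $\beta(\operatorname{tr}T_i-1)$.*

Dominance is exact for every $k$, although the range of the payments grows with $k$.

## 7 Numerical Examples

**No oracle.** Let $K=2$ and $P=(\frac13,\frac23)$. Here the chain can be shortened to a single link, so four peers suffice. Toss a fair coin. On heads, put both ends of the link on the target's task. On tails, link two fresh tasks. Pay the target as follows.

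| Target's answer | Heads | Tails |
|---|---|---|
| 0 | $4Z$ | $-8Z$ |
| 1 | $-2Z$ | $4Z$ |

Given truth $g$, Lemma 1 shows that answer $0$ earns $w(2/P(g)-4)$ and answer $1$ earns $w(2-1/P(g))$. Both equal $w$ times the right side of (2).

If all five workers are correct with probability $0.9$ on each class, equation (3) below gives $w\approx0.0101$. The target expects about $0.0081$ for truthful reporting, $0$ for a heuristic, and $-0.0081$ for flipping her answers. These values do not change if any or all of her peers flip their answers.

**A yes/no oracle.** For the test in the introduction, let $\varphi=(0,\frac12,1)$ be the probability of "yes" and let $\bar\varphi=1-\varphi$. The indicators of *low*, *medium* and *high* are
$$\bar\varphi^2-\varphi\bar\varphi,\qquad4\varphi\bar\varphi,\qquad\varphi^2-\varphi\bar\varphi.$$
Two oracle answers on linked tasks therefore give exact dominance for every known prior, including the uniform one.

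## 8 Conclusions

A transitive trust mechanism needs its oracle only to distinguish the answers that the prior leaves interchangeable. Peers of unknown ability and honesty can supply the rest, with two tasks each and three answers per task. Both numbers are optimal whenever the oracle cannot be inverted. It remains open how large the incentive can be relative to the range of the payments.

## Supplementary Material

### A. Proof of Lemma 1

For $x\in[K]^K$, let $\operatorname{sgn}x$ be the sign of $x$ if it is a permutation, and $0$ otherwise. Fix a team. For $y\in[K]^K$, define the $K\times K$ matrix $M_y[g,s]=T_{j_s}[g,y_s]$, and put
$$D=\sum_y(\det M_y)^2\ge0.$$

Condition on the ground truths $x,z\in[K]^K$ of the team's two lists. Summing over the repeated answer $y_s$ of each member, the mean team signal is
$$\frac1{(K!)^2}\sum_y\Big(\sum_\sigma\operatorname{sgn}\sigma\prod_sT_{j_s}[x_{\sigma(s)},y_s]\Big)\Big(\sum_\tau\operatorname{sgn}\tau\prod_sT_{j_s}[z_{\tau(s)},y_s]\Big).$$
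The first bracket is the determinant of the matrix formed by rows $x_0,\dots,x_{K-1}$ of $M_y$. It equals $\operatorname{sgn}x\cdot\det M_y$, and likewise for the second bracket. The mean is therefore $D\operatorname{sgn}x\operatorname{sgn}z/(K!)^2$.

Let $D$ and $D'$ belong to the two teams. Write $l$ and $c$ for the vectors of ground truths of the internal tasks. Given all ground truths, the two team signals are independent, even if $a=b$. So the conditional mean of $Z$ is
$$\frac{DD'}{(K!)^4}\operatorname{sgn}(g,l)\operatorname{sgn}(h,l)\,(\operatorname{sgn}c)^2.$$

Put $\rho=\prod_gP(g)$. Then $\mathbb E(\operatorname{sgn}c)^2=K!\,\rho$. The product $\operatorname{sgn}(g,l)\operatorname{sgn}(h,l)$ is $1$ if $g=h$ and $l$ enumerates $[K]\setminus\{g\}$, and is $0$ otherwise. The probability that $l$ enumerates this set is $(K-1)!\,\rho/P(g)$. Since $l$ and $c$ are independent, (1) holds with
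$$w=\frac{DD'\rho^2}{K\,(K!)^2}.\tag{3}$$

For two fresh end tasks, (1) gives $\mathbb EZ=w$. Since $|Z|\le1$, we have $w\le1$.

Finally, suppose every $T_{j_s}$ has rank $K$. For $s=0,\dots,K-1$ in turn, choose a column of $T_{j_s}$ outside the span of the columns already chosen. This gives an invertible $M_y$, so $D>0$. The same holds for $D'$. ∎

### B. Proof of Lemma 2

Different links use disjoint workers, disjoint internal tasks and independent permutations. Given the ground truths of all end tasks, their signals are therefore independent of each other and of the oracle's answers.

Fix a stage $t$ with link weights $w_1,w_2,w_3$, and a function $f:[K]\to\mathbb R$. Write $V_t=Z_1V'$, where $Z_1$ is the first link's signal. Lemma 1 gives
$$\mathbb E[V'f(G_{q_t})\mid G_{p_t}=h]=\begin{cases}P(h)\cdot\dfrac{w_2}{P(h)}\cdot\dfrac{w_3}{P(h)}\cdot f(h)&\text{if }s_t=*,\\[2ex] P(h)\cdot\dfrac{w_2}{P(h)}\cdot w_3\cdot T_o[h,s_t]\,f(h)&\text{if }s_t\in[L].\end{cases}$$
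In both cases this equals $w_2w_3\varphi_{s_t}(h)f(h)$.

Now condition on the earlier stages and on $G_{q_{t-1}}=g$. Given $G_{p_t}=h$, the mean of $Z_1$ is $w_1\mathbf 1\{g=h\}/P(h)$ in join mode and $w_1$ in cut mode. Averaging over $h\sim P$, the conditional mean of $V_tf(G_{q_t})$ is
$$w_1w_2w_3\,\varphi_{s_t}(g)f(g)\quad\text{(join)},\qquad w_1w_2w_3\sum_hP(h)\varphi_{s_t}(h)f(h)\quad\text{(cut)}.$$
Applying this for $t=d,d-1,\dots,1$, starting from $f\equiv1$, proves the lemma. ∎

### C. Proofs of Theorem 1 and Corollary 1

Let $\mathcal F_d$ be the linear span of the functions $\psi_u$ for programs of length $d$, with $\mathcal F_0$ the constants. We need three closure properties.

- **Padding.** Append a join stage with feature $\ell$ and sum over $\ell\in[L]$. Since $\sum_\ell\varphi_\ell=1$, this reproduces $\psi_u$. Hence $\mathcal F_d\subseteq\mathcal F_{d+1}$.
- **Products.** List the initial blocks of $u$ and $u'$, followed by all their other blocks. This program has function $\psi_u\psi_{u'}$. Hence $\mathcal F_d\mathcal F_{d'}\subseteq\mathcal F_{d+d'}$.
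- **Averages.** Setting the first mode to cut turns $\psi_u$ into $\sum_hP(h)\psi_u(\theta,h)$. Hence $\mathcal F_d$ is closed under averaging over $P$.

Take any functions $f_y=\sum_u\lambda_y(u)\psi_u$ in $\mathcal F_d$, and put $C[g,y]=P(g)f_y(\theta,g)$. Let $\overline W_i$ be the mean of $W$ over role assignments in which $i$ is the target. The target belongs to no link, so $\overline W_i$ does not depend on $T_i$. By Lemma 1 it is nonnegative, and it is positive if at least $6Kd$ other workers are informative.

Given $G_{q_0}$, the target's answer is independent of the chain. Lemma 2 thus gives
$$U_i=\beta\,\overline W_i\sum_{g,y}T_i[g,y]\,C[g,y].\tag{4}$$
It follows that
$$U_i(A)-U_i(AS)=\beta\,\overline W_i\sum_{x\ne y}S[x,y]\sum_gA[g,x]\big(C[g,x]-C[g,y]\big).\tag{5}$$

**Theorem 1.** Fix $y$. The signatures are distinct, so for each $h\ne y$ there is a feature $\varphi^h$ with $\varphi^h(h)\ne\varphi^h(y)$. Then
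$$\mathbf 1\{g=y\}=\prod_{h\ne y}\frac{\varphi^h(g)-\varphi^h(h)}{\varphi^h(y)-\varphi^h(h)}.$$
Since $\theta$ is known, this is a polynomial of degree $K-1$ in the features of $g$, with known coefficients. Dividing by $P(y)$ and subtracting $1$ solves (2) in $\mathcal F_{K-1}$.

With this choice, $C[g,y]=\mathbf 1\{g=y\}-P(g)$, and (4) is the stated reward. The inner sum in (5) is $A[x,x]-A[y,x]>0$. Every $S\ne I$ has a positive off-diagonal entry, so the mechanism is DUSIC. A heuristic strategy has $\operatorname{tr}T_i=1$ and earns zero. The bounds on answers follow from Definition 6 with $d=K-1$. ∎

**Corollary 1.** Give all members of a committee the same two tasks, and treat their tuple of answers as one answer. The proof of Lemma 1 allows any finite answer alphabet. It is therefore enough to show that the committee's $K\times K^{K-1}$ matrix has rank $K$.

Its columns are the entrywise products of one column from each member. Fix $g$. Assign to each $h\ne g$ a different member $j_h$, and an answer $y_h$ with $T_{j_h}[g,y_h]\ne T_{j_h}[h,y_h]$. Consider the entrywise product
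$$\prod_{h\ne g}\big(T_{j_h}[\cdot,y_h]-T_{j_h}[h,y_h]\,\mathbf 1\big).$$
Each member's columns sum to $\mathbf 1$, so this vector lies in the committee's column span. It is a nonzero multiple of the unit vector $e_g$. Hence the rank is $K$.

Finally, $A[g,g]>A[h,g]$ shows that a proficient matrix has pairwise distinct rows. ∎

### D. Expected Rewards of Arbitrary Mechanisms

The impossibility proofs use the following representation. Number the tasks in order of first use, so that there are finitely many possible transcripts $\xi$ of queries and answers.

Fix the mechanism's random seed. A transcript occurs exactly when its queries are those that the seed prescribes and the agents give the listed answers. The first condition does not involve $\theta$ or the workers' matrices. The probability of the second factors over tasks. Averaging over the seed gives
$$U_i=\sum_\xi\kappa_i(\xi)\prod_q\Big(\sum_gP(g)\prod_{(j,y)\in\xi_q}T_j[g,y]\Big).\tag{6}$$
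Here $\xi_q$ lists the agents who answer task $q$, including the oracle, together with their answers. The numbers $\kappa_i(\xi)$ depend only on the mechanism.

### E. Proof of Theorem 2

Clearly (iii) implies (ii).

**(ii) implies (i).** This is the familiar relabeling argument; compare Remark 1 of Liu and Chen (2018). Suppose $\theta,\theta^\pi\in\Theta$ with $\pi\ne\mathrm{id}$. Let $\Pi$ be the permutation matrix with $(\Pi T)[g,\cdot]=T[\pi(g),\cdot]$. Reindexing the sums in (6) gives
$$U_i(T_i;T_{-i},\theta)=U_i(\Pi T_i;\Pi T_{-i},\theta^\pi).$$

Take $A=I$, which has margin $1$. Let all other workers have matrix $I$, or all have matrix $\Pi$. They are informative in both cases, so
$$U_i(I;I,\theta)>U_i(\Pi^{-1};I,\theta)=U_i(I;\Pi,\theta^\pi)>U_i(\Pi;\Pi,\theta^\pi)=U_i(I;I,\theta).$$
This is a contradiction.

**(i) implies (iii).** By Section C, $\mathcal F=\bigcup_d\mathcal F_d$ is an algebra of continuous functions on the compact space $\Theta\times[K]$, and it contains the constants. We show that it separates points.

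Let $\Phi_\theta(h)\in\mathbb R^{L+1}$ be the vector of features of $h$. For $\theta\in\Theta$, the map $\Phi_\theta$ is injective, since otherwise a transposition would fix $\theta$. Suppose all functions in $\mathcal F$ agree at $(\theta,g)$ and $(\theta',g')$.

Programs whose only cut is at the first stage give all moments of the measure $\sum_hP(h)\,\delta_{\Phi_\theta(h)}$. Finitely supported measures with equal moments are equal. So $\Phi_\theta$ and $\Phi_{\theta'}$ have the same image, which means that $\theta'=\theta^\pi$ for some $\pi$. Asymmetry forces $\theta'=\theta$. Programs consisting of one join stage then give $\Phi_\theta(g)=\Phi_\theta(g')$, so $g=g'$.

By the Stone–Weierstrass theorem, $\mathcal F$ is uniformly dense in the continuous functions on $\Theta\times[K]$. For each $y$, choose a function in $\mathcal F$ within $\eta/(8K)$ of the right side of (2). Subtract its $P$-average, and call the result $f_y$. The right side of (2) has $P$-average zero, so $f_y$ is within $\eta/(4K)$ of it. By padding, all the $f_y$ lie in one space $\mathcal F_d$. Use their coefficients in Mechanism 1, for any $n\ge6Kd+1$.

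For every $\theta\in\Theta$, the entry $C[g,y]$ is now within $\eta/(4K)$ of $\mathbf 1\{g=y\}-P(g)$. If $A$ has margin at least $\eta$, the inner sum in (5) is at least
$$A[x,x]-A[y,x]-2K\cdot\frac{\eta}{4K}\ \ge\ \frac\eta2.$$
So the mechanism is $\eta$-DUSIC. Also $\sum_gC[g,y]=0$ for each $y$, so (4) vanishes for heuristic strategies. ∎

### F. Proofs of Theorem 3 and Corollary 2

**The matrix $A$.** Give $\mathbb R^K$ the inner product $\langle f,f'\rangle=\sum_gP(g)f(g)f'(g)$. Choose $v\ne0$ orthogonal to all columns of $T_o$. These columns sum to $\mathbf 1$, so $v\perp\mathbf 1$. Let $x$ maximize $v$ and let $y$ minimize it. Then $v(x)>0>v(y)$.

Because these signs are opposite, for each $z\notin\{x,y\}$ we can choose $\alpha_z,\gamma_z>0$ such that
$$a_z=e_z-\alpha_ze_x-\gamma_ze_y$$
is orthogonal to $v$. Put
$$b=-\tfrac12\sum_{z\notin\{x,y\}}a_z,\qquad a_x=b+tv,\qquad a_y=b-tv.$$

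We have $b(x),b(y)\ge0$, and $b(z)=-\frac12$ for all other $z$. For large $t>0$, every $a_k$ therefore has its unique maximum at coordinate $k$. Also $\sum_ka_k=0$. So for small $\varepsilon>0$, the matrix
$$A[g,k]=1/K+\varepsilon\,a_k(g)$$
is stochastic and proficient.

Let $H$ be the orthogonal reflection that negates $v$. It fixes $\mathbf 1$, the columns of $T_o$, and each $a_z$ with $z\notin\{x,y\}$. It exchanges $a_x$ and $a_y$. Hence $HA=AS$, where $S$ swaps the answers $x$ and $y$. Define
$$\Delta(T_{-i})=U_i(A;T_{-i},\theta)-U_i(HA;T_{-i},\theta).$$

**(i)** The columns of a heuristic worker's matrix are constant vectors. Each task factor in (6) is thus a constant times $\langle f,f'\rangle$, where $f$ is $\mathbf 1$ or a column of $T_i$, and $f'$ is $\mathbf 1$ or a column of $T_o$. Since $\langle Hf,f'\rangle=\langle f,Hf'\rangle=\langle f,f'\rangle$, we get $\Delta=0$.

**(ii)** Let $J$ be the matrix with all entries $1/K$. If $m=1$, then (6) shows that $\Delta$ is affine in each $T_j$ separately. DUSIC requires $\Delta\ge0$ everywhere, and (i) gives $\Delta(J,\dots,J)=0$.

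The matrix $J$ is in the relative interior of the polytope of stochastic matrices. A nonnegative affine function that vanishes at such a point vanishes on the whole polytope. Applying this to one worker at a time gives $\Delta\equiv0$, which contradicts strictness.

**(iii)** If $r=2$, each task factor in (6) is an inner product of two vectors, each of which is $\mathbf 1$ or a column of some agent's matrix. Applying $H$ to every worker's matrix therefore leaves $U_i$ unchanged.

Let $T=(1-\varepsilon')J+\varepsilon'I$, so that $HT=(1-\varepsilon')J+\varepsilon'H$. Since $H\mathbf 1=\mathbf 1$, both matrices are stochastic for small $\varepsilon'>0$. Both are invertible. As $H^2=I$,
$$\Delta(HT,\dots,HT)=-\Delta(T,\dots,T).$$
DUSIC requires $\Delta$ to be positive at both profiles, which is impossible. ∎

**Corollary 2.** If $T_o$ has rank $K$, solve
$$\sum_\ell T_o[g,\ell]\,\lambda_y(\ell)=\mathbf 1\{g=y\}/P(g)-1.$$
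Give each worker one task shared only with the oracle. Pay her $\lambda_y(\ell)$ when she answers $y$ and the oracle answers $\ell$. This standard surrogate score has mean $\operatorname{tr}T_i-1$, which proves the first row.

The second row follows from Theorems 1 and 3. The third follows from Theorem 2. ∎

### G. Proof of Theorem 4

Run Mechanism 1 with the coefficients of Theorem 1. Then run rounds $2,\dots,k$ with the same workers in the same links, placing every link between two fresh tasks. Give the remaining workers fresh tasks, so that everyone answers $2k$ in total.

Let $Q_t$ be the product of all link signals in round $t$. Given the roles, the $Q_t$ are independent of each other and of the first round. By Lemma 1, each has mean $W\in[0,1]$. Multiply the target's payment by
$$\sum_{j=1}^k\ \prod_{t=2}^j(1-Q_t).$$
This replaces $W$ in the expected reward by
$$W\sum_{j=1}^k(1-W)^{j-1}=1-(1-W)^k.$$

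The new weight is nonnegative, does not depend on the target's matrix, and is positive exactly when $W$ is. So the mechanism remains DUSIC. If all peers are informative, then $W>0$ for each of the finitely many role assignments, which gives geometric convergence. ∎
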